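# Knowing When to Stop in Robust One-bit Compressed Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhu & Gu (2015) showed that one-bit compressed sensing with an unknown link needs $O(s/\epsilon^2)$ measurements for strong $s$-sparse signals, against $O(s\log d/\epsilon^2)$ in general. Measurements are saved only if the decoder can tell from the data that it may stop. We determine how many measurements this takes, up to constants and a factor $1+\eta$ in $\epsilon$, for every monotone link that is bounded away from $\pm1$ and has finite Fisher information. The answer depends on how closely the noise can be imitated by noise with a Gaussian component. Under random sign flips the saving survives. If Gaussian noise is added before quantization and the sparsity is known only within a factor of two, the saving is lost. With Laplace or logistic noise of scale $\sigma$ instead, stopping has a dimension-free price, of order $\epsilon^{-5}\log^{5/2}(1/\epsilon)$ and $\exp((4\pi^2\sigma^2+o(1))/\epsilon^2)$ respectively. One efficient rule attains these rates without knowing the noise.

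## 1. Introduction

One-bit compressed sensing (Boufounos & Baraniuk, 2008) seeks a sparse unit vector $\mathbf x^*\in\mathbb R^d$ from binary measurements. In the robust model of Plan & Vershynin (2013), one observes independent pairs $(\mathbf u_i,y_i)$ with

$$\mathbf u_i\sim N(0,\mathbf I_d),\qquad y_i\in\{\pm1\},\qquad \mathbb E(y_i\mid\mathbf u_i)=\theta(\langle\mathbf u_i,\mathbf x^*\rangle),$$

where the link $\theta$ is unknown. Zhu & Gu (2015) proved that a nonconvex penalty removes the factor $\log d$ from the squared error when all nonzero entries are strong. Entries of size $1/\sqrt s$ become strong after order $s\log d$ measurements.

This sample complexity depends on the unknown signal. A decoder that has found $s$ strong entries cannot stop until it has ruled out further weak ones. We ask how long this takes.

One way is to search for the weak entries. Another uses the fact that missed entries act as additional *Gaussian* noise before quantization. If the bits, viewed along an estimate, vary more sharply than Gaussian smoothing allows, then the estimate is accurate. We prove that the better of these two methods is optimal. Our contributions are the following.

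- We characterize the number of measurements needed to stop, link by link (Theorem 4.4).
- We show that, beyond the initial $s\log d$, this number is dimension-free at every accuracy exactly when the noise has no Gaussian component (Corollary 4.5).
- We evaluate it for standard noise models, including the exact constant in the logistic exponent (Theorem 5.1).

Section 2 discusses earlier work and Section 3 gives the decoder. Section 4 proves the general theorem, Section 5 treats the standard models, and Section 6 concludes.

## 2. Related Work

For unknown links, Zhang et al. (2014) obtained the sample complexity $O(s\log d/\epsilon^2)$ that Zhu & Gu (2015) refined. Shen (2020) analyzed one-shot hard thresholding. For noiseless signs, faster and instance-optimal guarantees are known (Matsumoto & Mazumdar, 2022; Chen & Maleki, 2026). These results bound the error at a prescribed sample size.

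For linear measurements, stopping and validation were studied by Ward (2009), Malioutov et al. (2010) and Carpentier et al. (2015). Nickl & van de Geer (2013) and Cai & Guo (2018) showed that assessing the error of a sparse estimator can be harder than estimation. For nonlinear models, Bellec (2022) estimates the error when $d/n$ is bounded, and Kong & Valiant (2018) estimate attainable classification accuracy from order $\sqrt d$ samples.

The closest work concerns sparse testing with Gaussian noise of unknown variance (Ingster et al., 2010; Carpentier et al., 2020). Our Gaussian-noise result is its one-bit counterpart, and we borrow its device of hiding a sparse vector in the noise. The idea that a Gaussian component can be identified when the rest of a distribution has none goes back to Reiersøl (1950). Matias (2002) and Butucea & Matias (2005) estimate such a component from high frequencies in one-dimensional deconvolution. To our knowledge, its use as a stopping certificate and the matching link-by-link lower bound are new.

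## 3. The Proposed Method

### 3.1. Background

Let $g\sim N(0,1)$. A *link* is a measurable $\theta:\mathbb R\to[-1,1]$ with $\gamma:=\mathbb E[g\theta(g)]>0$. Let $\Theta$ be the set of nondecreasing functions $\mathbb R\to[-1,1]$. Its nonconstant members are the *monotone links*. They describe $y=\operatorname{sign}(\langle\mathbf u,\mathbf x^*\rangle+\xi)$ with arbitrary independent noise $\xi$, where mass at $\pm\infty$ models sign flips.

Throughout, $1\le s\le\sqrt d$, $s<k\le d$ and $0<\epsilon\le1/2$. The decoder is promised only that $\mathbf x^*$ is $k$-sparse. The class $\mathcal S$ of *strong signals* consists of the unit vectors with exactly $s$ nonzero entries, each of magnitude at least $1/(2\sqrt s)$.

A *decoder* is a possibly randomized stopping time $T$ with an output $\widehat{\mathbf x}$. It is *honest* if

$$\mathbb P(T<\infty,\ \|\widehat{\mathbf x}-\mathbf x^*\|_2>\epsilon)\le0.05$$

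for every $k$-sparse unit signal and every monotone link. Let $N_\theta(\epsilon)$ be the least $n$ such that some honest decoder has $\mathbb P(T\le n)\ge0.95$ under the link $\theta$, for all $\mathbf x^*\in\mathcal S$. Lower bounds on $N_\theta$ thus apply even to decoders designed for $\theta$ and $s$.

For functions, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(N(0,1))$. Let $H_m$ be the orthonormal Hermite polynomials and $f_m=\langle f,H_m\rangle$. The operator

$$U_\rho f(t)=\mathbb Ef(\rho t+\sqrt{1-\rho^2}\,g)$$

multiplies $f_m$ by $\rho^m$, and maps $\Theta$ into itself for $\rho\in[0,1]$. Put $V_r=U_{1-r^2/2}$. For any unit vector $\mathbf x$,

$$\mathbb E(y\mid\langle\mathbf u,\mathbf x\rangle=t)=V_r\theta(t),\qquad r=\|\mathbf x-\mathbf x^*\|_2.\tag{3.1}$$

The cost of detecting sharpness will be $R(\epsilon)\in(0,\infty]$, defined by

$$D(r,\epsilon)=\inf_{f\in\Theta}\|V_r\theta-V_\epsilon f\|,\qquad R(\epsilon)=\inf_{0<r<\epsilon}\max\Big\{\frac s{r^2},\frac1{D(r,\epsilon)^2}\Big\}.$$

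The cost of searching involves $\psi_j=j\log(1+\sqrt d/j)$, with $\psi_0=0$. We write $\psi=\psi_{k-s}$.

Below, $K$ is a sufficiently large absolute constant. The positive constants $c,C$ depend only on $\theta$ and on a tolerance $\eta$.

### 3.2. The Estimator

From a first batch of $n\ge2$ measurements, form $\mathbf v=n^{-1}\sum_iy_i\mathbf u_i$ and set

$$\lambda=\sqrt{2\log(400d)/n},\qquad\widehat S=\{j:|v_j|>\lambda\},\qquad\widehat{\mathbf x}=\mathbf v_{\widehat S}/\|\mathbf v_{\widehat S}\|_2.$$

When $\widehat S$ is the true support, this is the oracle estimator of Zhu & Gu.

**Lemma 3.1.** *With probability at least $0.995$, $\widehat S\subseteq\operatorname{supp}(\mathbf x^*)$. If $\mathbf x^*\in\mathcal S$ and $n\ge Cs\log d$, then with probability at least $0.99$,*

$$\widehat S=\operatorname{supp}(\mathbf x^*),\qquad\|\mathbf v_{\widehat S}-\gamma\mathbf x^*\|_2+\|\widehat{\mathbf x}-\mathbf x^*\|_2\le C\sqrt{s/n}.\tag{3.2}$$

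*Proof.* Splitting each $\mathbf u_i$ along $\mathbf x^*$ gives

$$\mathbf v=\bar\gamma\mathbf x^*+\mathbf z/\sqrt n,\qquad\mathbf z\sim N(0,\mathbf I-\mathbf x^*\mathbf x^{*\top}),\tag{3.3}$$

where $\bar\gamma$ is independent of $\mathbf z$, with mean $\gamma$ and variance at most $1/n$. With probability at least $0.995$, $\|\mathbf z\|_\infty\le\sqrt n\lambda$, which proves the first claim.

If also $\bar\gamma\ge\gamma/2$ and $\gamma/(4\sqrt s)>2\lambda$, the whole support $S$ of a strong signal is selected. Moreover, $\mathbb E\|\mathbf v_S-\gamma\mathbf x^*\|_2^2\le s/n$. Conclude by Chebyshev's inequality and

$$\big\|\mathbf a/\|\mathbf a\|_2-\mathbf b/\|\mathbf b\|_2\big\|_2\le2\|\mathbf a-\mathbf b\|_2/\|\mathbf a\|_2.\qquad\square\tag{3.4}$$

### 3.3. Certificates

Take a second batch of $n$ measurements. Let $\mathbf v'$ and $\bar\gamma'$ be its quantities in (3.3), and put $t_i=\langle\mathbf u_i,\widehat{\mathbf x}\rangle$. Sums below run over this batch.

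**Residual certificate.** We use Theorem 8 of Collier et al. (2017). Given a draw from $N(\boldsymbol\mu,2\mathbf I)$ in dimension at most $d$, with $\boldsymbol\mu$ $j$-sparse, their explicit statistic $\widehat L$ satisfies $\mathbb E(\widehat L-\|\boldsymbol\mu\|_2)^2=O(\psi_j)$.

Apply it to $(\sqrt n\mathbf v'+\mathbf z')_{\widehat S^c}$, where $\mathbf z'\sim N(0,\mathbf I)$ is artificial noise and $j=k-|\widehat S|$. Set $\widehat L=0$ if $j=0$. The certificate passes if

$$\|\mathbf v'_{\widehat S}-\mathbf v_{\widehat S}\|_2+\frac{\widehat L+K(|\widehat S|+\psi_j)^{1/2}}{\sqrt n}\le\frac\epsilon2\|\mathbf v_{\widehat S}\|_2.\tag{3.5}$$

**Hermite certificate.** Let $M=\lceil\epsilon^{-2}\log n\rceil$, let $B$ be the set of odd integers in $[M,2M]$, and put

$$\varphi_M=|B|^{-1/2}\sum_{m\in B}(-1)^{(m-1)/2}H_m.$$

The certificate passes if both $\sum y_it_i$ and $\sum y_i\varphi_M(t_i)$ exceed $K\sqrt n$.

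**Matched certificate.** This one is built from a candidate link $\theta$, which need not be correct, and a radius $r$ with $D=D(r,\epsilon)>0$. Since $V_\epsilon\Theta$ is convex, there are a function $\varphi$ of norm one and a number $\alpha$ with

$$\sup_{F\in V_\epsilon\Theta}\langle\varphi,F\rangle\le\alpha,\qquad\langle\varphi,V_r\theta\rangle=\alpha+D.$$

We estimate $\Lambda=\sup_{0\le\rho\le1}\mathbb E[y\,U_\rho\varphi(t)]$ by chaining. For $\rho\ge\rho'\ge0$, the Hermite expansion gives

$$\|U_\rho\varphi-U_{\rho'}\varphi\|^2\le\|U_\rho\varphi\|^2-\|U_{\rho'}\varphi\|^2.$$

So the curve $\{U_\rho\varphi\}$ has a $2^{-l}$-net of size at most $4^l$. For $0\le l\le\lceil\log_2n\rceil$, join each net point to a nearest point of the preceding net, or to zero if $l=0$. These increments have norm at most $2^{1-l}$.

Median-of-means (see Lugosi & Mendelson, 2019) estimates the correlation of each increment with $y$ to within $O(2^{-l}\sqrt{(l+1)/n})$, with failure probability $10^{-3}8^{-l}$. If it would need more than $n$ blocks, the estimate zero suffices. Summing along chains and maximizing over the finest net gives $\widehat\Lambda$ with

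$$\mathbb P(|\widehat\Lambda-\Lambda|>K/\sqrt n)\le0.002.$$

The certificate passes if $\sum y_it_i>K\sqrt n$ and $\widehat\Lambda>\alpha+K/\sqrt n$.

> **Algorithm 1.** Estimate and certify
> 1. Compute $\widehat S$ and $\widehat{\mathbf x}$ from the first batch.
> 2. If $1\le|\widehat S|\le k$, evaluate the certificates on the second batch.
> 3. If one passes, stop and output $\widehat{\mathbf x}$. Otherwise do not stop.

**Lemma 3.2.** *Condition on the first batch.*

1. *Suppose $\emptyset\ne\widehat S\subseteq\operatorname{supp}(\mathbf x^*)$ and $\|\widehat{\mathbf x}-\mathbf x^*\|_2>\epsilon$. Under any monotone link, each certificate passes with probability at most $0.01$. The first two certificates do not need monotonicity.*
2. *Suppose $\mathbf x^*\in\mathcal S$, $n\ge Cs\log d$, and (3.2) holds. The residual certificate passes with probability at least $0.99$ if $n\ge C(s+\psi)/\epsilon^2$. So does the matched certificate if its candidate is correct and $n\ge C\max\{s/r^2,D^{-2}\}$.*

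*Proof.* Given $\bar\gamma'$, the density of $\sqrt n\mathbf v'+\mathbf z'$ is at most $\sqrt2$ times that of $N(\sqrt n\bar\gamma'\mathbf x^*,2\mathbf I)$. Also, $\mathbf x^*_{\widehat S^c}$ is $j$-sparse. Hence, with probability at least $0.99$,

$$|\gamma-\bar\gamma'|+\|(\mathbf v'-\bar\gamma'\mathbf x^*)_{\widehat S}\|_2+\Big|\frac{\widehat L}{\sqrt n}-\|\bar\gamma'\mathbf x^*_{\widehat S^c}\|_2\Big|\le K\sqrt{\frac{|\widehat S|+\psi_j}n}.$$

On this event the left side of (3.5) is at least $\|\mathbf v_{\widehat S}-\gamma\mathbf x^*\|_2$. By (3.4), passing then implies an error of at most $\epsilon$. In case 2, the left side is at most $C\sqrt{(s+\psi)/n}$ and $\|\mathbf v_{\widehat S}\|_2\ge\gamma/2$. This settles the residual certificate.

Let $\hat\rho=\langle\widehat{\mathbf x},\mathbf x^*\rangle$ and let $f$ be the actual link. Both $yt$ and $y\varphi_M(t)$ have second moment one, so Chebyshev's inequality applies to their sums. If $\hat\rho\le0$, then $\mathbb E[yt]=\hat\rho\gamma\le0$. If $0<\hat\rho<1-\epsilon^2/2$, then (3.1) gives

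$$\mathbb E[y\varphi_M(t)]=\langle U_{\hat\rho}\varphi_M,f\rangle\le\hat\rho^M\le n^{-1/2}.$$

For $f\in\Theta$ we then also have $U_\rho U_{\hat\rho}f\in V_\epsilon\Theta$ for all $\rho\in[0,1]$, so $\Lambda\le\alpha$. This proves part 1.

In the matched case of part 2, $\hat\rho\ge1-r^2/2$. Thus $\mathbb E[yt]\ge\gamma/2$ and $\Lambda\ge\alpha+D>\alpha+2K/\sqrt n$. $\square$

By Lemmas 3.1 and 3.2, Algorithm 1 is honest for every $n$.

**Remark 3.3.** The batch size need not be known in advance. At stage $j$, take $n=2^j$, replace $d$ by $dj^2$ in $\lambda$, and decide each certificate by majority over $O(\log(j+1))$ fresh second batches. The stage errs with probability at most $0.025/j^2$, so the resulting rule is honest. The larger threshold requires $n\gtrsim s\log(d\log n)$, which follows from $n\ge Cs\log d$. Each sufficient batch size $n_0$ obtained below therefore yields a stopping time $O(n_0\log\log n_0)$, with probability at least $0.95$.

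## 4. Main Results

### 4.1. The Sample Complexity of Stopping

The lower bound concerns monotone links satisfying two conditions.

- **C1.** $\sup|\theta|\le\beta<1$.
- **C2.** $\theta$ is absolutely continuous and $I:=\|\theta'\|^2=\sum_mm\theta_m^2<\infty$.

C1 holds whenever signs are flipped with positive probability. Given C1, condition C2 says that the Fisher information is finite.

Three lemmas prepare the theorem. Write $\Gamma_f(q)=\sum_mf_m^2q^m$, so that for unit vectors

$$\mathbb E[f(\langle\mathbf u,\mathbf x\rangle)f(\langle\mathbf u,\mathbf x'\rangle)]=\Gamma_f(\langle\mathbf x,\mathbf x'\rangle).$$

Let $P_{\mathbf x,f}$ be the law of one measurement. Since $1-q^m\le m(1-q)$, C1 and C2 give, for any $\vartheta:\mathbb R\to[-1,1]$,

$$\chi^2(P_{\mathbf x',\vartheta}\,\|\,P_{\mathbf x,\theta})\le\frac{2\|\vartheta-\theta\|^2+2I\|\mathbf x-\mathbf x'\|_2^2}{1-\beta^2}.\tag{4.1}$$

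**Lemma 4.1.** *Assume C1 and C2, and let $0<\varrho\le1/4$. There is a finite set $\mathcal X_\varrho\subset\mathcal S$, supported on $\{1,\dots,s\}$, whose distinct points have distance at least $\varrho$ and nonnegative inner product, with the following property. If $\mathbf x$ is uniform on $\mathcal X_\varrho$, then for any $\vartheta$, any randomized guess from $n$ draws of $P_{\mathbf x,\vartheta}$ equals $\mathbf x$ with probability at most*

$$\exp\big(Cn(\varrho^2+\|\vartheta-\theta\|^2)-(s-1)/32\big).$$

*Proof.* Let $\mathbf x_0=s^{-1/2}\sum_{j\le s}\mathbf e_j$. For $s=1$ take $\{\mathbf x_0\}$. Otherwise put $l=\lfloor s/2\rfloor$ and take the vectors

$$\sqrt{1-\varrho^2}\,\mathbf x_0+\frac\varrho{\sqrt{2l}}\sum_{j\le l}\omega_j(\mathbf e_{2j-1}-\mathbf e_{2j}),$$

where $\omega$ ranges over a Gilbert–Varshamov code in $\{\pm1\}^l$ of distance at least $l/4$ and size at least $e^{l/8}$. They have the stated geometry, and lie within $\sqrt2\varrho$ of $\mathbf x_0$.

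If $L_{\mathbf x}$ is the likelihood ratio with respect to $P_{\mathbf x_0,\theta}^n$, the success probability is at most

$$|\mathcal X_\varrho|^{-1}\mathbb E\max_{\mathbf x}L_{\mathbf x}\le\big(|\mathcal X_\varrho|^{-1}\max_{\mathbf x}\mathbb EL_{\mathbf x}^2\big)^{1/2}.$$

Now apply (4.1). $\square$

The next lemma says that the low frequencies of a monotone function control its high frequencies.

**Lemma 4.2.** *For $f\in\Theta$ and $0<a\le1/2$,*

$$\Gamma_f(1)-\Gamma_f(1-a)\le8a\big(1+\Gamma_f'(1-a)\big).$$

*Proof.* The derivative of a bivariate normal orthant probability in the correlation is the density (Plackett, 1954). Writing $f$ as a mixture of steps gives $\Gamma_f'(q)=\iint p_q(t,t')\,df(t)\,df(t')$, where

$$p_q(t,t')=\frac1{2\pi\sqrt{1-q^2}}\exp\Big(-\frac{(t+t')^2}{4(1+q)}-\frac{(t-t')^2}{4(1-q)}\Big).$$

Let $1-a\le q<1$. If $(t+t')^2\le8/a$, then $p_q\le e\sqrt{a/(1-q)}\,p_{1-a}$. Otherwise $p_q\le e^{-1/a}/\sqrt{1-q}\le\sqrt{a/(1-q)}$. Since $df$ has mass at most two,

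$$\Gamma_f'(q)\le\sqrt{a/(1-q)}\,\big(e\Gamma_f'(1-a)+4\big).$$

Integrate over $q$. $\square$

The third lemma shows that uncertainty about the signal blurs the link. Its proof applies ghost-sample symmetrization to the score.

**Lemma 4.3.** *Let $|\theta|\le\beta<1$ and $|\theta+h|\le1$. Draw $\mathbf x$ from a prior on finitely many unit vectors, and let $Q_\tau$ be the marginal law of $n$ draws from $P_{\mathbf x,\theta+\tau h}$. Suppose that for each $\tau\in[0,1)$, two independent posterior draws $\mathbf x',\mathbf x''$ given $2n-1$ such measurements satisfy $\mathbb E\Gamma_h(\langle\mathbf x',\mathbf x''\rangle)\le\kappa$. Then*

$$\mathrm{TV}(Q_0,Q_1)\le2\sqrt{n\kappa/(1-\beta^2)}.$$

*Proof.* Fix $\tau<1$, put $\vartheta=\theta+\tau h$, and draw $2n$ measurements $Z_1,\dots,Z_{2n}$. Define

$$\ell_i=\frac{y_ih(\langle\mathbf u_i,\mathbf x\rangle)}{1+y_i\vartheta(\langle\mathbf u_i,\mathbf x\rangle)},\qquad a_i=\mathbb E(\ell_i\mid Z_1,\dots,Z_{2n}).$$

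The score of $Q_\tau$ is $W=\mathbb E(\sum_{i\le n}\ell_i\mid Z_1,\dots,Z_n)$. For $i>n$, the variable $\ell_i$ has mean zero given $\mathbf x,Z_1,\dots,Z_n$, so $\mathbb E[Wa_i]=0$. Hence

$$\mathbb EW^2=\mathbb E\Big[W\sum_{i\le n}(a_i-a_{n+i})\Big].$$

Swapping $Z_i$ and $Z_{n+i}$ negates the $i$th difference and preserves the others. The differences are therefore orthogonal, and Cauchy–Schwarz gives $\mathbb EW^2\le4n\,\mathbb Ea_1^2$.

Let $\tilde h$ and $\tilde\vartheta$ be the averages of $h(\langle\mathbf u_1,\mathbf x\rangle)$ and $\vartheta(\langle\mathbf u_1,\mathbf x\rangle)$ under the posterior given $Z_2,\dots,Z_{2n}$. Bayes' formula gives $a_1=y_1\tilde h/(1+y_1\tilde\vartheta)$. By concavity, $1-\tilde\vartheta^2\ge(1-\tau)(1-\beta^2)$. Also $\mathbb E\tilde h^2=\mathbb E\Gamma_h(\langle\mathbf x',\mathbf x''\rangle)$. Thus

$$\mathbb Ea_1^2=\mathbb E\frac{\tilde h^2}{1-\tilde\vartheta^2}\le\frac\kappa{(1-\tau)(1-\beta^2)}.$$

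Finally, $\mathrm{TV}(Q_0,Q_1)\le\frac12\int_0^1\mathbb E|W|\,d\tau$. $\square$

**Theorem 4.4.** *Let*

$$\Phi(\epsilon)=s\log d+\min\Big\{\frac{s+\psi}{\epsilon^2},\ R(\epsilon)\Big\}.$$

1. *For every monotone link, $N_\theta(\epsilon)\le C\,\Phi(\epsilon)$, where $C$ depends only on $\gamma$.*
2. *Assume C1 and C2, and let $0<\eta\le1$. There are $c,\epsilon_0,d_0>0$, depending only on $\beta,I,\eta$, such that $N_\theta(\epsilon)\ge c\,\Phi((1+\eta)\epsilon)$ whenever $\epsilon\le\epsilon_0$ and $d\ge d_0$.*

*Proof.* Part 1 follows from Lemmas 3.1 and 3.2, with a nearly optimal $r$ when $R(\epsilon)<\infty$. For part 2, take an honest decoder attaining $n=N_\theta(\epsilon)$. On $\mathcal S$, it stops by time $n$ with error at most $\epsilon$ with probability at least $0.9$.

**Step 1: the cost of estimation.** A standard packing gives $\exp(cs\log(d/s))$ vectors of the form $s^{-1/2}\mathbf 1_J$ at constant mutual distance. Given the measurement vectors and the decoder's randomness, $n$ bits allow at most $2^n$ outputs. Hence $n\ge cs\log d$.

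For $s\ge9$, Lemma 4.1 with $\varrho=3\epsilon$ and $\vartheta=\theta$ gives

$$n\ge cs/\epsilon^2.\tag{4.2}$$

For $s\le8$, take $\mathbf x\in\mathcal S$ and a $k$-sparse unit vector $\mathbf x'$ at distance $3\epsilon$. The event $\{T\le n,\ \|\widehat{\mathbf x}-\mathbf x\|_2\le\epsilon\}$ has probability at least $0.9$ under $\mathbf x$ and at most $0.05$ under $\mathbf x'$. So (4.1) gives (4.2) again.

Put $\epsilon_1=(1+\eta)\epsilon$. It remains to refute

$$n<\delta\min\{\psi/\epsilon^2,\ R(\epsilon_1)\}\tag{4.3}$$

for a small constant $\delta$. Assume (4.3). The constants $C$ below do not depend on $\delta$.

**Step 2: a competing link.** Let $r^2=\delta s/n$. By (4.2), $r\le\eta\epsilon/2$ for small $\delta$. Since $s/r^2<R(\epsilon_1)$, the definition of $R$ forces $D(r,\epsilon_1)^2<\delta/n$. Choose a nonconstant $f\in\Theta$ with $\|V_r\theta-V_{\epsilon_1}f\|^2<\delta/n$, and set

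$$\rho_1=1-\frac{\epsilon_1^2}2,\quad\rho=\frac{\rho_1}{1-r^2/2},\quad\nu=\sqrt{1-\rho^2},\quad\bar\theta=U_\rho f,\quad h=\bar\theta-\theta.$$

Then $V_{\epsilon_1}f=V_r\theta+V_rh$ and $\|V_rh\|^2<\delta/n\le r^2$. For small $\epsilon_0$,

$$\nu^2\ge(\epsilon_1^2-r^2)(1-\epsilon_1^2/4)\ge(1+\eta/2)^2\epsilon^2.\tag{4.4}$$

Using $m\rho_1^{2m}\le\epsilon_1^{-2}$, we obtain

$$\rho_1^4\,\Gamma_f'(\rho_1^4)=\sum_mm\rho_1^{2m}(V_r\theta+V_rh)_m^2\le2I+2.$$

Since $\rho^2\ge\rho_1^4$, Lemma 4.2 with $a=1-\rho_1^4$ yields

$$\Gamma_f(1)-\Gamma_f(\rho^2)\le C\epsilon^2.\tag{4.5}$$

By convexity of $\Gamma_f$ on $[0,1]$, we have $\sum_mm\bar\theta_m^2=\rho^2\Gamma_f'(\rho^2)\le C\epsilon^2/\nu^2\le C$. Therefore

$$\|h\|^2\le\|V_rh\|^2+r^2\sum_mmh_m^2\le Cr^2.\tag{4.6}$$

**Step 3: replacing $\theta$ by $\bar\theta$.** Draw $\mathbf x$ uniformly from $\mathcal X_{2r}$. In Lemma 4.3, the pair $(\mathbf x',\mathbf x'')$ has the same law as the true signal together with one posterior draw. That draw is a randomized guess. So Lemma 4.1 and (4.6) give, for small $\delta$,

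$$\mathbb P(\mathbf x'=\mathbf x'')\le e^{C\delta s-(s-1)/32}\le Ce^{-s/64}.$$

Distinct points have inner product $q\in[0,(1-r^2/2)^2]$, and there $\Gamma_h(q)\le\|V_rh\|^2$. We may thus take

$$\kappa=\frac\delta n+\frac{C\delta s}ne^{-s/64}\le\frac{C\delta}n.$$

Replacing $\theta$ by $\bar\theta$ changes the law of the data by at most $C\sqrt\delta$ in total variation.

**Step 4: moving noise into the signal.** Let $k'=\min\{k-s,\lfloor\sqrt d\rfloor\}$. Let $\mathbf w=\mathbf 1_J/\sqrt{k'}$, with $J$ a uniform $k'$-subset of $\{s+1,\dots,d\}$. Then $\mathbf x_{\mathbf w}=\rho\mathbf x+\nu\mathbf w$ is a $k$-sparse unit vector.

Fix $\mathbf x$, and let $L_{\mathbf w}$ be the likelihood ratio of $P^n_{\mathbf x_{\mathbf w},f}$ with respect to $P^n_{\mathbf x,\bar\theta}$. It exists because $|\bar\theta|<1$ everywhere. Let $\mathbf w'$ be an independent copy of $\mathbf w$, and put $q=\langle\mathbf w,\mathbf w'\rangle\in[0,1]$. Write $t,z,z'$ for the projections of $\mathbf u$ on $\mathbf x,\mathbf w,\mathbf w'$. For fixed $\mathbf w,\mathbf w'$, summing over $y$ gives

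$$\mathbb E_{\mathbf x,\bar\theta}[L_{\mathbf w}L_{\mathbf w'}]=\Big(1+\mathbb E\frac{\operatorname{Cov}(f(\rho t+\nu z),f(\rho t+\nu z')\mid t)}{1-\bar\theta(t)^2}\Big)^n.$$

By the Hermite expansion in $z$, the covariance is at most $q$ times the variance. So this expression is at most $e^{Aq}$, where

$$A=n\,\mathbb E\frac{\operatorname{Var}(f(\rho t+\nu z)\mid t)}{1-\bar\theta(t)^2}.$$

The last ratio is at most one, and the mean of its numerator is the left side of (4.5). Its denominator is bounded below unless $|\bar\theta(t)|>(1+\beta)/2$, an event of probability at most $C\|h\|^2$. Thus

$$A\le Cn\epsilon^2\le C\delta\psi\le C\delta k'\log(1+d/k'^2).$$

The variable $k'q$ is hypergeometric, so its exponential moments are at most those of the corresponding binomial (Hoeffding, 1963). Using $(1+x)^a-1\le ax$ for $0\le a\le1$, we get

$$\mathbb Ee^{2Aq}\le\exp\Big(\frac{k'^2}{d-s}\big(e^{2A/k'}-1\big)\Big)\le e^{C\delta}.\tag{4.7}$$

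The mixture over $\mathbf w$ is therefore within $C\sqrt\delta$ of $P^n_{\mathbf x,\bar\theta}$ in total variation.

**Step 5: the contradiction.** Let $\mathbb P_1$ denote the experiment with random signal $\mathbf x_{\mathbf w}$ and link $f$. The event

$$E=\Big\{T\le n,\ \sum_{j>s}\widehat x_j^2\le\epsilon^2\Big\}$$

has probability at least $0.9$ under $(\mathbf x,\theta)$. By Steps 3 and 4, $\mathbb P_1(E)\ge0.8$ for small $\delta$. By honesty and (4.4), with $\mathbb P_1$-probability at least $0.75$, both $E$ and $\langle\widehat{\mathbf x},\mathbf w\rangle\ge\nu-\epsilon\ge\eta\epsilon/2$ hold.

Define $a_j=\mathbf 1_E|\widehat x_j|/\epsilon$ for $j>s$, and $a_j=0$ otherwise. Then $\|\mathbf a\|_2\le1$ and $\mathbb E_1\langle\mathbf a,\mathbf w\rangle\ge3\eta/8$. On the other hand, for each $\mathbf x$, Cauchy–Schwarz gives

$$\mathbb E_1(\langle\mathbf a,\mathbf w\rangle\mid\mathbf x)=\mathbb E_{\mathbf x,\bar\theta}\big\langle\mathbf a,\mathbb E_{\mathbf w}[\mathbf wL_{\mathbf w}]\big\rangle\le(\mathbb E\,qe^{Aq})^{1/2}\le Cd^{-1/8}.$$

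The last step uses (4.7) and $\mathbb Eq^2\le\mathbb Eq=k'/(d-s)$. For large $d_0$ this is a contradiction. $\square$

### 4.2. The Role of a Gaussian Component

Let $\phi_b$ be the $N(0,b^2)$ density. Rescaling the argument of $f$ shows that

$$V_\epsilon\Theta=\{F*\phi_b:F\in\Theta\},\qquad b=\sqrt{(1-\epsilon^2/2)^{-2}-1}=\epsilon(1+O(\epsilon^2)).\tag{4.8}$$

We say that the noise *has a Gaussian component* if $\theta=F*\phi_b$ for some $F\in\Theta$ and $b>0$. Since $V_r$ is a contraction that maps $V_\epsilon\Theta$ into itself, $D(r,\epsilon)\le D(0,\epsilon)$. Hence

$$R(\epsilon)\ge\max\{s/\epsilon^2,\ D(0,\epsilon)^{-2}\}.\tag{4.9}$$

**Corollary 4.5.** *Assume C1, C2 and $d\ge d_0$.*

1. *If the noise has no Gaussian component, then $R(\epsilon)<\infty$ for every $\epsilon$. Thus $N_\theta(\epsilon)\le Cs\log d+CR(\epsilon)$, where the last term is independent of $d$ and $k$.*
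2. *If it has one, then $N_\theta(\epsilon)\asymp s\log d+(s+\psi)/\epsilon^2$ for all $\epsilon\le\epsilon_0(\theta)$.*
3. *In either case, for given $s,k,d$ and all sufficiently small $\epsilon$, $N_\theta(\epsilon)\asymp(s+\psi)/\epsilon^2$.*

*The implied constants depend only on $\theta$.*

*Proof.* By Helly's theorem, $\Theta$ is compact in $L^2$, so $V_\epsilon\Theta$ is closed. In case 1 this gives $D(0,\epsilon)>0$, and then $D(r,\epsilon)>0$ for small $r$ because $V_r\theta\to\theta$. In case 2, $D(0,2\epsilon)=0$ for small $\epsilon$. For part 3, C2 and dominated convergence give $D(0,\epsilon)\le\|\theta-V_\epsilon\theta\|=o(\epsilon)$. Apply (4.9) and Theorem 4.4. $\square$

For example, if $k=2s$ and $s\le d^{1/3}$, then $\psi\asymp s\log d$. Any Gaussian component then forces order $s\log d/\epsilon^2$ measurements on strong signals, although the estimate is accurate much earlier.

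## 5. Standard Noise Models

Suppose that symmetric noise $\xi$ with characteristic function $\chi$ is added before quantization. Each bit is then flipped with probability $(1-\beta)/2$. The link is

$$\theta(t)=\frac{2\beta}\pi\int_0^\infty\chi(\omega)\frac{\sin\omega t}\omega\,d\omega.\tag{5.1}$$

**Theorem 5.1.** *Fix $0<\beta<1$, $\sigma>0$ and $\eta>0$, and put*

$$\Psi(G)=s\log d+s/\epsilon^2+\min\{\psi/\epsilon^2,\ G\}.$$

*For $\epsilon\le\epsilon_0$ and $d\ge d_0$, we have $c\Psi(G_-)\le N_\theta(\epsilon)\le C\Psi(G_+)$, with $G_\pm$ as follows.*

| Noise | $\chi(\omega)$ | $G_-$ | $G_+$ |
|---|---|---|---|
| Laplace | $(1+\sigma^2\omega^2)^{-1}$ | $\epsilon^{-5}\log^{5/2}(1/\epsilon)$ | $G_-$ if $s\le\epsilon^{-3}$, otherwise $\epsilon^{-5-\eta}$ |
| Logistic | $\pi\sigma\omega/\sinh(\pi\sigma\omega)$ | $e^{(4\pi^2\sigma^2-\eta)/\epsilon^2}$ | $e^{(4\pi^2\sigma^2+\eta)/\epsilon^2}$ |
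| Gaussian | $e^{-\sigma^2\omega^2/2}$ | $\infty$ | $\infty$ |

*For $\xi=0$, the upper bound holds with $G_+=0$. All upper bounds also hold for $\beta=1$, and they use only the residual and Hermite certificates.*

As an illustration, take logistic noise, fixed $s$, $k=d$ and $\log d\ll n\le\sqrt d$. The actual error after $n$ measurements is $O(n^{-1/2})$. The smallest error that can be certified is $(2\pi\sigma+o(1))/\sqrt{\log n}$.

### 5.1. Proof of the Upper Bounds

Lemma 3.2 handles the term $\psi/\epsilon^2$, so consider the Hermite certificate. Insert the identity $\mathbb E[e^{i\omega g}H_m(g)]=(i\omega)^me^{-\omega^2/2}/\sqrt{m!}$ into (5.1). For odd $m$,

$$(-1)^{(m-1)/2}\theta_m=\frac{2\beta}{\pi\sqrt{m!}}\int_0^\infty\chi(\omega)\,\omega^{m-1}e^{-\omega^2/2}\,d\omega\ge cm^{-3/4}\chi(\sqrt m).$$

Here $\chi$ is nonnegative and nonincreasing on $[0,\infty)$. At least half of the weight $\omega^{m-1}e^{-\omega^2/2}$ lies below $\sqrt m$, and its total is of order $\sqrt{m!}\,m^{-3/4}$ by Stirling's formula.

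On the event (3.2), $\hat\rho^{2M}\ge e^{-CMs/n}$. So $\mu=\mathbb E[y\varphi_M(t)]$ satisfies

$$\sqrt n\,\mu\ge c\sqrt n\,M^{-5/4}e^{-CMs/n}\sum_{m\in B}\chi(\sqrt m).\tag{5.2}$$

Also $\mathbb E[yt]\ge\gamma/2$. By Chebyshev's inequality, it suffices to make (5.2) at least $2K$. For any fixed $\zeta>0$, taking $n\ge C_\zeta s/\epsilon^2$ ensures $e^{-CMs/n}\ge n^{-\zeta}$.

*No additive noise.* The bound is at least $cn^{1/2-\zeta}M^{-1/4}$, and $M\le2n\log n$. Take $\zeta=1/8$.

*Laplace noise.* The sum in (5.2) is at least a constant. If $n\ge C\epsilon^{-5}\log^{5/2}(1/\epsilon)$, then $n/M^{5/2}$ exceeds any prescribed constant. If also $s\le\epsilon^{-3}$, then $Ms\le M^{5/2}\le n$, which suffices. For general $s$, the bound $cn^{1/2-\zeta}M^{-5/4}$ suffices when $n\ge C\epsilon^{-5-\eta}$ and $\zeta$ is small.

*Logistic noise.* Keep the first term of the sum, and use $\chi(\omega)\ge e^{-\pi\sigma\omega}$. For $n\ge G_+$, this term is at least

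$$ce^{-\pi\sigma\sqrt{\log n}/\epsilon}\ge cn^{-a},\qquad a=\frac{\pi\sigma}{\sqrt{4\pi^2\sigma^2+\eta}}<\frac12.$$

Moreover, $M\le C\log^2n$. Take $\zeta<1/2-a$. $\square$

### 5.2. Proof of the Lower Bounds

All three links satisfy C1 and C2. By Theorem 4.4 and (4.9), it suffices to bound $D(0,\epsilon)$ from above. For Gaussian noise it vanishes when $\epsilon$ is small.

In the other two cases, let $p$ be the noise density, so that $p(t)\ge e^{-|t|/\sigma}/(4\sigma)$. Take $b$ as in (4.8), fix a small $\zeta>0$, and set

$$\Omega=\frac{\sqrt{\log(1/b)}}b\quad\text{(Laplace)},\qquad\Omega=\frac{2\pi\sigma(1-\zeta)}{b^2}\quad\text{(logistic)}.$$

Define the entire functions

$$\Pi(\omega)=\int_{-\Omega}^\Omega\phi_1(\omega-\omega')\,d\omega',\qquad\mathcal M(\omega)=e^{b^2\omega^2/2}\Pi(\omega).$$

Let $\tilde p$ be the inverse Fourier transform of $\chi\mathcal M$. It is real and even. We first show that it is nonnegative for small $b$.

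In the strip $|\operatorname{Im}\omega|\le3/(2\sigma)$, write $x=|\operatorname{Re}\omega|$. Then $|\Pi(\omega)|\le Ce^{-(x-\Omega)_+^2/2}$. Since $b^2\Omega$ is bounded,

$$|\mathcal M(\omega)|\le C\exp\big(b^2\min\{x,\Omega\}^2/2\big).$$

This is at most $C(1+x)^{1/2}$ in the Laplace case and $Ce^{(1-\zeta)\pi\sigma x}$ in the logistic case. For $x\ge1$, $|\chi(\omega)|$ is at most $Cx^{-2}$ and $Cxe^{-\pi\sigma x}$, respectively. The only singularities of $\chi$ in the strip are simple poles at $\pm i/\sigma$. Finally, $\mathcal M\to1$ pointwise as $b\to0$.

For $t\ge0$, move the contour in

$$\tilde p(t)-p(t)=\frac1{2\pi}\int_{\mathbb R}\chi(\omega)(\mathcal M(\omega)-1)e^{i\omega t}\,d\omega$$

to $\operatorname{Im}\omega=3/(2\sigma)$. The residue contributes $o(1)e^{-t/\sigma}$. By dominated convergence, the new integral contributes $o(1)e^{-3t/(2\sigma)}$. Both estimates are uniform in $t$, so $\tilde p=(1+o(1))p\ge0$. Also $\int\tilde p=\Pi(0)\le1$.

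Consequently $F(t)=2\beta\int_0^t\tilde p$ belongs to $\Theta$, and

$$\theta(t)-(F*\phi_b)(t)=\frac{2\beta}\pi\int_0^\infty\chi(\omega)(1-\Pi(\omega))\frac{\sin\omega t}\omega\,d\omega.$$

Here $0\le1-\Pi(\omega)\le e^{-(\Omega-\omega)_+^2/2}$. Use $|\sin\omega t|\le\omega|t|$ on $[0,1]$, and Plancherel's theorem on the rest. Since the Gaussian weight is bounded,

$$D(0,\epsilon)^2\le Ce^{-(\Omega-1)^2}+C\int_1^\infty\frac{\chi(\omega)^2}{\omega^2}e^{-(\Omega-\omega)_+^2}\,d\omega.$$

For Laplace noise this is at most $C\Omega^{-5}$. For logistic noise it is at most

$$Ce^{-2\pi\sigma\Omega}=Ce^{-4\pi^2\sigma^2(1-\zeta)/b^2}.$$

Since $b/\epsilon\to1$, taking $\zeta$ and the tolerance in Theorem 4.4 small enough gives the stated $G_-$. $\square$

## 6. Conclusions

Among links satisfying C1 and C2, the link affects the rate of estimating a strong signal only through constants. The cost of knowing that estimation has succeeded depends on the distance from the noise to laws with a Gaussian component, and Theorem 4.4 determines that cost.

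Two limitations remain. Our lower bounds require C1 and C2, so they exclude links with jumps and models with no flip probability. For a general link, the optimal upper bound uses a certificate built from a correct candidate, although honesty never depends on the candidate. For the models of Section 5, no candidate is needed.
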